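# A SHORT PROOF OF THE JACOBIAN CHARACTERIZATION OF STRONG REGULARITY FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The KKT-conditions of a variational inequality with a $C^1$ mapping and $C^2$ constraints can be written as a nonsmooth equation by means of the Fischer–Burmeister function. Facchinei, Fischer and Kanzow proved that a sign condition on certain determinants makes all generalized Jacobians of this equation nonsingular, and that at a KKT-point both properties are equivalent to strong regularity. We give a short, self-contained proof of these results. It starts from the definition of strong regularity and uses only linear algebra and calculus.

**Key Words:** Variational inequality problem, strong regularity, generalized Jacobian, Fischer–Burmeister function.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a $C^1$-function and let $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ be $C^2$-functions. These assumptions are in force throughout. The variational inequality problem $\mathrm{VIP}(X,F)$ on $X:=\{x\mid h(x)=0,\ g(x)\ge0\}$ asks for an $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. Put
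$$w:=(x,y,z),\qquad L(w):=F(x)+\nabla h(x)y-\nabla g(x)z,$$
and let $\Gamma:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\ge0,\ ab=0\}$. Then $w$ is a *KKT-point* if
$$L(w)=0,\qquad h(x)=0,\qquad (g_i(x),z_i)\in\Gamma\quad(i=1,\dots,m).$$
The set $\Gamma$ is the zero set of the Fischer–Burmeister function [6]
$$\varphi(a,b):=\sqrt{a^2+b^2}-a-b.$$
Hence the KKT-points are the zeros of
$$\Phi(w):=\big(L(w),\ h(x),\ \varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big).$$

Facchinei, Fischer and Kanzow [4] introduced a determinantal condition, called *Extended Strong Regularity* (ESR) and recalled in Definition 3.2. Their main result [4, Theorems 3.4 and 3.7, Corollary 3.8] consists of two statements:

(a) at an arbitrary point $w$, the ESR condition implies that all elements of the generalized Jacobian $\partial\Phi(w)$ are nonsingular;

(b) at a KKT-point $w^*$, the ESR condition, the nonsingularity of all elements of $\partial\Phi(w^*)$, and strong regularity in the sense of Robinson [12] are equivalent.

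The proof in [4] splits the degenerate indices into three classes for each element of $\partial\Phi(w)$, reduces the resulting block matrices, and constructs special elements by the implicit function theorem. The link with strong regularity is taken from Robinson [12] and Liu [11]. Robinson's criterion depends in turn on the theorem that characterizes unique solvability of linear complementarity problems by $P$-matrices.

Our aim is to prove (a) and (b) without these tools. We compare each of the three properties with the nonsingularity of one explicit convex set of matrices $\mathcal V(w)$. For $\partial\Phi$ it is enough to take limits along rays, and for ESR it is enough to expand one determinant. For strong regularity we use the fact that kernel vectors of $\mathcal V(w^*)$ split into two solutions of one linearized problem and that, conversely, differences of residuals are given exactly by matrices close to $\mathcal V(w^*)$. We need no $P$-matrix theory, Schur complements, degree theory, or inverse or implicit function theorem.

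The closest later work known to us is that of Izmailov and Kurennoy [8]. For mixed complementarity problems, including KKT-systems, they showed that strong regularity is equivalent to the nonsingularity of outer estimates such as $\mathcal V(w^*)$. For nonlinear programs and Kojima's reformulation, related criteria are due to Jongen, Klatte and Tammer [9] and Klatte and Kummer [10]. Ioffe [7] derived the orientation criterion for polyhedral variational inequalities from metric regularity theory. Thus the statements below are known, and our contribution is the direct proof.

Its individual devices also have precedents. The determinant expansion is a row version of the formula used in [4]. The splitting into positive and negative parts is classical for linear complementarity problems [3, Section 3.3]. Exact slope matrices were used for the minimum function by Chen and Xiang [1]. Solving an equation by minimizing its residual is the existence argument in Clarke's inverse function theorem [2], and the differentiability of $\varphi^2$ is exploited in [5] and [4, Section 4].

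Section 2 records the required properties of $\varphi$. Section 3 deals with the generalized Jacobian and the ESR condition, and Section 4 with strong regularity. No result from the literature is used in the proofs.

**Notation.** We write $G'$ for the Jacobian of a function $G$ and $\nabla G$ for its transpose. The set $\partial\Phi(w)$ is the convex hull of all limits of $\Phi'(w^k)$, where $w^k\to w$ and $\Phi$ is differentiable at $w^k$. We set
$$f(w):=(L(w),h(x),g(x)).$$
The first $n+p$ coordinates of $\mathbb R^{n+p+m}$ are indexed by a set $E$ and the last $m$ by $I=\{1,\dots,m\}$, so that $(f_i(w),w_i)=(g_i(x),z_i)$ for $i\in I$. The $i$th row of a matrix $A$ is $A_i$, and $e_i$ is the $i$th unit vector. The vectors $d^\pm:=\max(\pm d,0)$ are formed componentwise, so $d=d^+-d^-$. Norms are Euclidean, and $\mathbf 1:=(1,1)^T$.

## 2 Slopes of the Function $\varphi$

Let $B:=\{c\in\mathbb R^2\mid\|c+\mathbf 1\|\le1\}$. For $u,v\in\mathbb R^2$ define
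$$D(u):=\begin{cases}\{\nabla\varphi(u)\}=\{u/\|u\|-\mathbf 1\}&\text{if }u\ne0,\\ B&\text{if }u=0,\end{cases}\qquad\quad\sigma(u,v):=\frac{u+v}{\|u\|+\|v\|}-\mathbf 1,$$
with $\sigma(0,0):=-\mathbf 1$. Note that $\sigma(u,u)=\nabla\varphi(u)$ for $u\neq0$.

**Lemma 2.1**

*(a) $\varphi(u)-\varphi(v)=\sigma(u,v)^T(u-v)$ for all $u,v$.*

*(b) The distance from $\sigma(u,v)$ to $D(\bar u)$ tends to $0$ as $u,v\to\bar u$.*

*(c) $\varphi^2$ is differentiable at every $u$, with gradient $2\varphi(u)\sigma(u,u)$.*

**Proof.** Part (a) follows from $\|u\|^2-\|v\|^2=(u+v)^T(u-v)$. In (b), if $\bar u\ne0$ then $\sigma$ is continuous at $(\bar u,\bar u)$. If $\bar u=0$, observe that all values of $\sigma$ lie in $B$. Part (c) is clear for $u\neq0$, and at the origin it follows from $\varphi(u)^2=O(\|u\|^2)$. $\square$

## 3 The Generalized Jacobian and the ESR Condition

Given a square matrix $A$ of order $n+p+m$ and a family $c$ of pairs $c_i=(a_i,b_i)$, $i\in I$, let $V(A,c)$ be the matrix with rows
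$$A_i\quad(i\in E),\qquad\qquad a_iA_i+b_ie_i^T\quad(i\in I).$$
It is affine in $c$. Therefore
$$\mathcal V(w):=\{V(f'(w),c)\mid c_i\in D(g_i(x),z_i)\text{ for all }i\in I\}$$
is a compact convex set. As in [4], the point $w$ determines a partition of $I$ into
$$I_+:=\{i\mid g_i(x)=0<z_i\},\qquad I_>:=\{i\mid g_i(x)>0=z_i\},$$
$$I_{00}:=\{i\mid g_i(x)=0=z_i\},\qquad I_R:=\{i\mid (g_i(x),z_i)\notin\Gamma\}.$$
By the definition of $D$, the coefficients of an element of $\mathcal V(w)$ satisfy
$$\begin{aligned}&c_i=(-1,0)\quad(i\in I_+),&&c_i=(0,-1)\quad(i\in I_>),\\&a_i,b_i\le0,\ c_i\ne0\quad(i\in I_{00}),\qquad&&a_i,b_i<0\quad(i\in I_R).\end{aligned}\tag{1}$$

The first result allows us to replace $\partial\Phi(w)$ by $\mathcal V(w)$.

**Proposition 3.1** *Let $w$ be arbitrary. All elements of $\partial\Phi(w)$ are nonsingular if and only if all elements of $\mathcal V(w)$ are nonsingular.*

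**Proof.** Since $\varphi(0,\cdot)$ has a kink at $0$, the function $\Phi$ is differentiable exactly at those points $\tilde w$ where no pair $(g_i(\tilde x),\tilde z_i)$ vanishes. There its Jacobian is $V(f'(\tilde w),c)$ with $c_i=\nabla\varphi(g_i(\tilde x),\tilde z_i)$. By Lemma 2.1 (b), the limits of these Jacobians as $\tilde w\to w$ lie in $\mathcal V(w)$. Convexity gives $\partial\Phi(w)\subseteq\mathcal V(w)$, which proves the "if" part.

For the converse, let $s\in\mathbb R^n$ and $t\in\mathbb R^m$ be such that
$$v_i:=(\nabla g_i(x)^Ts,\ t_i)\qquad(i\in I_{00})$$
are unit vectors. Along the ray $(x+\tau s,\,y,\,z+\tau t)$, $\tau\downarrow0$, the pair with index $i\in I_{00}$ equals $\tau v_i+o(\tau)$. So $\Phi$ is differentiable there for small $\tau>0$, and its Jacobian tends to the element of $\mathcal V(w)$ with $c_i=v_i-\mathbf 1$ $(i\in I_{00})$. This element therefore belongs to $\partial\Phi(w)$.

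For $s=0$ and $t=(1,\dots,1)$, it has the rows $(-\nabla g_i(x)^T,0,0)$, $i\in I_{00}$. If it is nonsingular, these gradients are linearly independent, and so the $v_i$ can be prescribed as arbitrary unit vectors. The convex hull of a product of circles is the product of the discs. Hence $\mathcal V(w)\subseteq\partial\Phi(w)$. $\square$

Put $S:=I_{00}\cup I_R$. For $J\subseteq S$, let
$$M(J):=\begin{pmatrix}\nabla_xL(w)&\nabla h(x)&\nabla g_{I_+\cup J}(x)\\-\nabla h(x)^T&0&0\\-\nabla g_{I_+\cup J}(x)^T&0&0\end{pmatrix}.$$

**Definition 3.2** ([4]) *The ESR condition holds at $w$ if $\det M(J)\ne0$ for all $J\subseteq I_{00}$ and no two of the numbers $\det M(J)$, $J\subseteq S$, have opposite signs.*

**Theorem 3.3** *If the ESR condition holds at $w$, then all elements of $\partial\Phi(w)$ are nonsingular. If $w$ is a KKT-point, the converse is also true.*

**Proof.** By Proposition 3.1 we may work with $\mathcal V(w)$. Let $A:=f'(w)$ and $V=V(A,c)\in\mathcal V(w)$. By (1), row $i\in I$ of $V$ is $-(|a_i|A_i+|b_i|e_i^T)$. This is $-A_i$ for $i\in I_+$ and $-e_i^T$ for $i\in I_>$. Take out the $m$ minus signs and expand $\det V$ by linearity in the rows $i\in S$. Choosing $A_i$ for $i\in J$ and $e_i^T$ for $i\in S\setminus J$ produces the principal minor of $A$ on $E\cup I_+\cup J$. The corresponding submatrix becomes $M(J)$ if we transpose it and change the sign of the $p$ rows belonging to $h$. Thus
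$$\det V=(-1)^{m+p}\sum_{J\subseteq S}\Big(\prod_{i\in J}|a_i|\prod_{i\in S\setminus J}|b_i|\Big)\det M(J).\tag{2}$$

Under the ESR condition, no two terms of this sum have opposite signs. By (1), the term with $J=\{i\in I_{00}\mid b_i=0\}$ is nonzero. Hence $\det V\ne0$.

Conversely, let $w$ be a KKT-point, so that $S=I_{00}$. If the determinant does not vanish on the convex set $\mathcal V(w)$, it has constant sign there. Given $J\subseteq I_{00}$, choose $c_i=(-1,0)$ for $i\in J$ and $c_i=(0,-1)$ for $i\in I_{00}\setminus J$. Then (2) reads $\det V=(-1)^{m+p}\det M(J)$, and the ESR condition follows. $\square$

## 4 Strong Regularity

Let $w^*$ be a KKT-point, and put $A:=f'(w^*)$ and $\ell(w):=f(w^*)+A(w-w^*)$. The linearized KKT-system with perturbation $q\in\mathbb R^{n+p+m}$ is
$$\ell_i(w)-q_i=0\quad(i\in E),\qquad(\ell_i(w)-q_i,\ w_i)\in\Gamma\quad(i\in I).\tag{$P_q$}$$
This is the generalized equation $q\in\ell(w)+N_C(w)$, where $N_C$ is the normal cone mapping of $C:=\mathbb R^{n+p}\times\mathbb R^m_+$.

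**Definition 4.1** ([12]) *The KKT-point $w^*$ is strongly regular if there are neighborhoods $Q$ of $0$ and $W$ of $w^*$ such that $(P_q)$ has exactly one solution in $W$ for each $q\in Q$, and this solution is a Lipschitz-continuous function of $q\in Q$.*

**Theorem 4.2** *A KKT-point $w^*$ is strongly regular if and only if all elements of $\partial\Phi(w^*)$ are nonsingular.*

**Proof.** Again Proposition 3.1 allows us to work with $\mathcal V(w^*)$.

*Necessity.* Let $Vd=0$ with $V=V(A,c)\in\mathcal V(w^*)$, and put $r:=Ad$. Then $r_i=0$ for $i\in E$ and $a_ir_i+b_id_i=0$ for $i\in I$. By (1),
$$r_i=0\quad(i\in E\cup I_+),\qquad d_i=0\quad(i\in I_>),\qquad r_id_i\le0\quad(i\in I_{00}).$$
Consequently, with either sign,
$$f_i(w^*)+r_i^\pm=0\quad(i\in E),\qquad(f_i(w^*)+r_i^\pm,\ w_i^*+d_i^\pm)\in\Gamma\quad(i\in I).\tag{3}$$
Because $Ad=r$, we can define
$$q:=Ad^+-r^+=Ad^--r^-.$$
Then $\ell(w^*+d^\pm)-q=f(w^*)+r^\pm$, so (3) says that both $w^*+d^+$ and $w^*+d^-$ solve $(P_q)$. After multiplying $d$ by a small positive number, we have $q\in Q$ and $w^*+d^\pm\in W$. Uniqueness gives $d^+=d^-$, that is, $d=0$.

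*Sufficiency.* Put $u_i(w):=(\ell_i(w)-q_i,w_i)$, and let $\Phi_q(w)$ have the components $\ell_i(w)-q_i$ $(i\in E)$ and $\varphi(u_i(w))$ $(i\in I)$. The zeros of $\Phi_q$ are the solutions of $(P_q)$. Since $\varphi$ is Lipschitz-continuous with constant $2$ in its first argument,
$$\|\Phi_q(w)-\Phi_{\tilde q}(w)\|\le2\|q-\tilde q\|,\qquad\text{and in particular}\qquad\|\Phi_q(w^*)\|\le2\|q\|.\tag{4}$$
By Lemma 2.1 (a),
$$\Phi_q(w)-\Phi_q(\tilde w)=G_q(w,\tilde w)(w-\tilde w),$$
where $G_q(w,\tilde w):=V(A,c)$ with $c_i=\sigma(u_i(w),u_i(\tilde w))$.

By Lemma 2.1 (b), the distance from $G_q(w,\tilde w)$ to $\mathcal V(w^*)$ tends to $0$ as $q\to0$ and $w,\tilde w\to w^*$. The set $\mathcal V(w^*)$ is compact and consists of nonsingular matrices. Hence there are $\kappa\ge1$ and $\delta>0$ such that $G_q(w,\tilde w)$ has an inverse of norm at most $\kappa$ whenever $\|q\|\le\delta$ and $w,\tilde w$ lie in the closed ball $W$ of radius $\delta$ around $w^*$. For such $q,w,\tilde w$,
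$$\|w-\tilde w\|\le\kappa\,\|\Phi_q(w)-\Phi_q(\tilde w)\|.\tag{5}$$

Let $Q:=\{q\mid 4\kappa\|q\|<\delta\}$. Given $q\in Q$, let $w$ minimize $\|\Phi_q\|$ over $W$. By (5) and (4),
$$\|w-w^*\|\le2\kappa\|\Phi_q(w^*)\|\le4\kappa\|q\|<\delta.$$
So $w$ is an interior minimizer, and the gradient of $\frac12\|\Phi_q\|^2$ vanishes at $w$. By Lemma 2.1 (c), this gradient is $G_q(w,w)^T\Phi_q(w)$. Therefore $\Phi_q(w)=0$, and $w$ solves $(P_q)$.

Finally, let $q,\tilde q\in Q$, and let $w,\tilde w\in W$ solve $(P_q)$ and $(P_{\tilde q})$, respectively. Then (5) and (4) give
$$\|w-\tilde w\|\le\kappa\,\|\Phi_{\tilde q}(\tilde w)-\Phi_q(\tilde w)\|\le2\kappa\|q-\tilde q\|.$$
This proves both uniqueness and Lipschitz continuity. $\square$

Theorem 3.3 contains statement (a) of the introduction. Together with Theorem 4.2, it yields statement (b).

**Corollary 4.3** *For a KKT-point $w^*$ of $\mathrm{VIP}(X,F)$, the following assertions are equivalent:*

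*(a) $w^*$ is strongly regular.*

*(b) All elements of $\partial\Phi(w^*)$ are nonsingular.*

*(c) The ESR condition holds at $w^*$.*

**Remark 4.4** The equivalence of (a) and (c), which [4] takes from [11, 12], is obtained here as a consequence. The proof that (a) and (b) are equivalent does not use the matrices $M(J)$.

We close by tracing the argument on [4, Example 3.10].

**Example 4.5** Let $n=m=1$, $p=0$, $F(x)=-x$, $g_1(x)=x$ and $w^*=(0,0)$. Then $\det M(\emptyset)=-1$, $\det M(\{1\})=1$, and
$$V=\begin{pmatrix}-1&-1\\a&b\end{pmatrix},\qquad\det V=|b|-|a|\qquad\text{for }(a,b)\in B,$$
in agreement with (2). For $a=b$, the vector $d=(\varepsilon,-\varepsilon)$, $\varepsilon>0$, lies in the kernel of $V$. The necessity proof gives $q=(-\varepsilon,0)$. The system $(P_q)$ then reads $x+z=\varepsilon$, $(x,z)\in\Gamma$, and it has the two solutions $d^+=(\varepsilon,0)$ and $d^-=(0,\varepsilon)$.

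## References

[1] X. CHEN AND S. XIANG: *Computation of error bounds for P-matrix linear complementarity problems.* Mathematical Programming 106, 2006, pp. 513–525.

[2] F.H. CLARKE: *On the inverse function theorem.* Pacific Journal of Mathematics 64, 1976, pp. 97–102.

[3] R.W. COTTLE, J.-S. PANG AND R.E. STONE: *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[4] F. FACCHINEI, A. FISCHER AND C. KANZOW: *Regularity properties of a semismooth reformulation of variational inequalities.* SIAM Journal on Optimization 8, 1998, pp. 850–869. (Statement numbers refer to the revised preprint of December 1996.)

[5] F. FACCHINEI AND J. SOARES: *A new merit function for nonlinear complementarity problems and a related algorithm.* SIAM Journal on Optimization 7, 1997, pp. 225–247.

[6] A. FISCHER: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

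[7] A.D. IOFFE: *Polyhedrality, complementarity and regularity with applications to variational inequalities over polyhedral sets.* Preprint, arXiv:1508.06607, 2015.

[8] A.F. IZMAILOV AND A.S. KURENNOY: *On regularity conditions for complementarity problems.* Computational Optimization and Applications 57, 2014, pp. 667–684.

[9] H.TH. JONGEN, D. KLATTE AND K. TAMMER: *Implicit functions and sensitivity of stationary points.* Mathematical Programming 49, 1990, pp. 123–138.

[10] D. KLATTE AND B. KUMMER: *Strong stability in nonlinear programming revisited.* Journal of the Australian Mathematical Society, Series B 40, 1999, pp. 336–352.

[11] J. LIU: *Strong stability in variational inequalities.* SIAM Journal on Control and Optimization 33, 1995, pp. 725–749.

[12] S.M. ROBINSON: *Strongly regular generalized equations.* Mathematics of Operations Research 5, 1980, pp. 43–62.
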